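# Intervention Complexity of Distinguishing Cause from Effect

Claude

*Autonomous unpublished manuscript*

## Abstract

Two variables $X$ and $Y$ take $k$ values each and are $\varepsilon$-far from independent. We want to decide whether $X$ causes $Y$, $Y$ causes $X$, or a hidden variable causes both. Acharya et al. (2023) studied the tradeoff between the number $m_1$ of observational samples and the number $m_2$ of interventional samples for this task. Their algorithms use $O(\varepsilon^{-1}\log^2(1/\varepsilon))$ distinct interventions unless $m_1=\tilde\Omega(k^2/\varepsilon^2)$. We determine the joint tradeoff among $m_1$, $m_2$ and the number of distinct interventions, up to absolute constants and for every $m_1$. The optimal number of interventions is $\min\{k,\,1/\varepsilon,\,1+k^{3/4}/(\varepsilon\sqrt{m_1})\}$, reduced by a logarithmic factor whose order we identify. One algorithm attains both this number and the optimal $m_2$. Its main tool is a test that screens candidate interventions on observational data, even when the data are too scarce to classify any single candidate. Our lower bound on interventions holds for adaptive algorithms with unlimited interventional samples.

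## 1 Introduction

A dependence between $X$ and $Y$ has three basic causal explanations: $X\to Y$, $Y\to X$, and $X\leftarrow U\to Y$ with $U$ unobserved. Each of them can produce any joint distribution, so passive observation cannot choose among them. Experiments can. Forcing $X$ to a value $x$, written $do(X=x)$, can change the law of $Y$ only under the first explanation, and forcing $Y$ can change the law of $X$ only under the second.

An experiment has two costs. In a clinical trial they are the number of participants and the number of treatment arms. Acharya et al. (2023) showed that observational data reduce the first cost. They also pointed out that their algorithms need a number of arms independent of the domain size, but they gave no lower bound on that number.

We ask how many distinct interventions are needed given $m_1$ observations, and whether using few interventions forces us to draw more interventional samples. We answer both questions up to constant factors. Observations do not reduce the order of the number of interventions until $m_1$ is nearly $k^{3/2}$. From there the number falls, and it reaches a constant long before the joint distribution can be learned. Throughout, the two experimental costs can be minimized together.

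**Organization.** Section 1.1 sets up the problem and Section 1.2 states the results. Sections 1.3 and 1.4 cover earlier work and the proof ideas. Sections 2 and 3 prove the upper and lower bounds on interventions, and Section 4 derives the main theorem. The appendices treat large $m_1$, the lower bound on $m_2$, and a standard closeness test.

### 1.1 Problem formulation

We use structural causal models (Pearl, 2009) in the setting of Acharya et al. (2023). Both variables take values in $[k]$, with $k\ge2$. Let $P_x[Y]$ be the law of $Y$ under $do(X=x)$, and define $P_y[X]$ likewise. Write
$$p=P[X],\qquad q=P[Y],\qquad q_x=P[Y\mid X=x],\qquad s_x=d_{\rm TV}(q_x,q),$$
with $q_x:=P_x[Y]$ if $p_x=0$. Under $X\to Y$ we have $P_x[Y]=q_x$ and $P_y[X]=p$ for all $x,y$. Under the other two structures, $P_x[Y]=q$ for all $x$. The symmetric statements hold for $Y\to X$.

**Definition 1 (TV-correlation).** $\rho_{\rm TV}(X,Y)=d_{\rm TV}(P[X,Y],\,p\otimes q)=\mathbb E_{x\sim p}[s_x]$.

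**Definition 2 (Causal Structure Identification).** An *$(m_1,m_2,r)$-algorithm* receives $m_1$ samples from $P[X,Y]$. It draws at most $m_2$ interventional samples, possibly adaptively, under at most $r$ distinct interventions $do(X=x)$ or $do(Y=y)$. It *solves* $\mathrm{CSI}(k,\varepsilon)$ if it names the true structure with probability at least $2/3$ whenever $\rho_{\rm TV}(X,Y)\ge\varepsilon$.

We assume $0<\varepsilon\le\varepsilon_0$ for a small absolute constant $\varepsilon_0$. The symbols $O,\Omega,\lesssim,\gtrsim$ hide absolute constants. Logarithms are natural, and $1/m_1=\infty$ if $m_1=0$. We write $a^+=\max(a,0)$ and $a^-=\max(-a,0)$, entrywise for vectors.

### 1.2 Our results

Define
$$R_0=\min\Big\{k,\ \frac1\varepsilon,\ \max\Big\{1,\frac{k^{3/4}}{\varepsilon\sqrt{m_1}}\Big\}\Big\},\qquad L=\log\frac{ek}{R_0},\qquad G(\ell)=\frac1\ell\log\Big(1+\frac{k^{3/2}\sqrt\ell}{m_1}\Big).$$
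The optimal number of interventions is
$$R=\min\Big\{k,\ \frac1\varepsilon,\ \max\Big\{1,\frac{\sqrt{G(L)}}{\varepsilon}\Big\}\Big\},$$
which lies between $R_0/\sqrt{2L}$ and $R_0$. The optimal number of interventional samples is
$$M=\begin{cases}M_0:=\dfrac{\sqrt k}{\varepsilon^2}+\min\Big\{\dfrac{k^{2/3}}{\varepsilon^{4/3}},\dfrac{k}{\varepsilon^2\sqrt{m_1}}\Big\},& m_1\le k^{3/2}/\varepsilon^2,\\[3mm] \dfrac1{\varepsilon^2}+\dfrac{k^2}{m_1\varepsilon^4},& m_1>k^{3/2}/\varepsilon^2.\end{cases}$$

**Theorem 1.1.** *For every $m_1\ge0$, there is an $(m_1,O(M),O(R))$-algorithm that solves $\mathrm{CSI}(k,\varepsilon)$. Conversely, every $(m_1,m_2,r)$-algorithm that solves $\mathrm{CSI}(k,\varepsilon)$ has $m_2=\Omega(M)$ and $r=\Omega(R)$.*

The table gives the order of $R$ for $k^{-1/2}\le\varepsilon\le(\log k)^{-1/2}$. Here $m^*=k^{3/2}/(\varepsilon^2\sqrt{\log k})$. The earlier bound is $O(\varepsilon^{-1}\log^2(1/\varepsilon))$ in every row, until $m_1=\tilde\Omega(k^2/\varepsilon^2)$.

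| Observational samples | Optimal number of interventions |
|---|---|
| $m_1\le k^{3/2-\eta}$, with $\eta>0$ fixed | $1/\varepsilon$ |
| $m_1=k^{3/2}$ | $\varepsilon^{-1}\sqrt{\log\log k/\log k}$ |
| $k^{3/2}\sqrt{\log k}\le m_1\le m^*$ | $k^{3/4}/(\varepsilon\sqrt{m_1}\,\log^{1/4}k)$ |
| $m_1\ge m^*$ | $1$ |

Theorem 1.1 is assembled from the following five results.

**Zero or few observational samples.** We first remove the factor $\log^2(1/\varepsilon)$ from Theorems 1.1 and 1.2 of Acharya et al. (2023).

**Theorem 1.2.** *For every $m_1\ge0$, there is an $(m_1,O(M_0),O(\min\{k,1/\varepsilon\}))$-algorithm that solves $\mathrm{CSI}(k,\varepsilon)$.*

**Superlinear observational samples.** To use fewer interventions, an algorithm must learn from the observations where to intervene. The next two theorems say when this is possible, and they are the core of the paper. In both, $r$ may be any real number in the stated range.

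**Theorem 1.3.** *There are constants $c_1>0$ and $C_1\ge1$ with the following property. If $1\le r\le\min\{c_1k,1/\varepsilon\}$ and $r^2\varepsilon^2\ge C_1G(\log(k/r))$, then an $(m_1,O(\sqrt k/\varepsilon^2),O(r))$-algorithm solves $\mathrm{CSI}(k,\varepsilon)$.*

**Theorem 1.4.** *There is a constant $c_2>0$ with the following property. If $1\le r\le c_2\min\{k,1/\varepsilon\}$ and $r^2\varepsilon^2\le c_2G(\log(k/r))$, then no $(m_1,m_2,r)$-algorithm solves $\mathrm{CSI}(k,\varepsilon)$, however large $m_2$ is.*

**Sufficient observational samples.** Acharya et al. (2023) use one intervention per direction once $m_1=\tilde\Omega(k^2/\varepsilon^2)$. We lower this threshold by a factor of $\sqrt k$ and keep $m_2$ optimal.

**Theorem 1.5.** *There is a constant $C_3>1$ such that, for $m_1\ge C_3k^{3/2}/\varepsilon^2$, an $(m_1,O(M),2)$-algorithm solves $\mathrm{CSI}(k,\varepsilon)$.*

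Finally, allowing more interventions would not reduce the number of samples.

**Theorem 1.6.** *For every $r$, any $(m_1,m_2,r)$-algorithm that solves $\mathrm{CSI}(k,\varepsilon)$ has $m_2=\Omega(M)$.*

### 1.3 Related Work

The closest work is Acharya et al. (2023). They introduced CSI and gave the rate $M$ for $m_1=O(k)$ and for $m_1=\tilde\Omega(k^2/\varepsilon^2)$, with the upper bound $O(\sqrt k/\varepsilon^2)$ in between. We reuse their reduction to two edge tests and their idea of comparing two randomly chosen interventions. Jamshidi et al. (2025) carry their approach over to smooth densities. For larger graphs, the number of experiments has been studied both with unlimited data (Eberhardt, 2007; Shanmugam et al., 2015) and with finite data (Acharya et al., 2018). That literature mainly asks which variables to intervene on. Our difficulty is which values to assign.

The term $k^2/(m_1\varepsilon^4)$ has the form of the tradeoff in likelihood-free hypothesis testing (Huang and Meyn, 2012; Gerber and Polyanskiy, 2024; see also Kumar et al., 2026), with $m_1/k$ reference samples. In that problem the two candidate distributions are given by sample access. Here a useful conditional distribution must first be found among $k$ of them. Our main contribution is the rate $R$ and its attainability together with $M$.

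Several tools come from distribution testing. We use the $\ell_2$ statistic of Chan et al. (2014), the flattening of Diakonikolas and Kane (2016), and Goldreich's (2016) reduction to the uniform distribution. Our allocation of samples is a variant of Levin's investment strategy (Levin, 1985; Goldreich, 2014; Berman et al., 2014). Levi et al. (2013) and Diakonikolas and Kane (2016) study the related problem of testing a collection of distributions, with the total number of samples as the cost.

Our screening test uses the summands of the chi-square statistic of Valiant and Valiant (2017) and Acharya et al. (2015). It combines them multiplicatively, as one combines e-values (Vovk and Wang, 2021). The usefulness of extreme tails for rare, weak signals is familiar from higher criticism (Donoho and Jin, 2015). Our hard instances use Paninski's (2008) sign perturbation. Appendix B also masks the signal with heavy symbols, following Batu et al. (2013) and Diakonikolas and Kane (2016).

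### 1.4 Our technique

**Our algorithm.** Fix a target $r$ and let $\tau=r\varepsilon$. Suppose first that most of $\mathbb E[s_x]$ comes from values with $s_x\le\tau$. Then $O(r)$ random pairs of values suffice. We test the $i$-th pair at a distance proportional to $i\varepsilon$, so the sample costs form a convergent series.

Otherwise the dependence sits on strong values, which may be too rare to hit by chance. A fraction $\varepsilon/s$ of the values may have strength $s>\tau$. To find one in $O(r)$ tries, we must oversample them by a factor $s/\tau$. This is much less than deciding which values are strong, and the difference accounts for the logarithmic gain in $R$. We flag each value with probability proportional to a product $\prod_j(1+\theta Z_j)$ of chi-square terms, truncated at one. The mean of the product is explicit. An entropy bound shows that enough of that mean survives the truncation, for every shape of $q_x$.

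**Lower bound construction.** We make about a $1/(1000r)$ fraction of the values informative, and give every other value the conditional law $q$ exactly. An algorithm that misses the informative values learns nothing from its experiments. We then bound a moment of order $\log(k/r)$ of a likelihood ratio. This shows that even the $r$ most promising values are only a constant factor more likely to be informative than random ones.

## 2 Few Interventions: Algorithm

It suffices to give an *edge test* that decides whether $X\to Y$ with error at most $1/6$. We run it in both directions on the same observations, and report confounding if neither edge is found.

Some sample sizes below are Poisson, and we bound their expectations. Stopping when either type of sample exceeds 100 times its bound gives fixed budgets and adds at most $0.02$ to the error.

### 2.1 Intervening at random values

The following form of the $\ell_2$ closeness test is standard (Chan et al., 2014; Diakonikolas and Kane, 2016). Appendix C includes a proof.

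**Lemma 1.** *Let $0<\gamma\le B$ and $0<\delta\le1/2$. There is a test $\mathcal{CT}(B,\gamma,\delta)$ that draws $O(B\gamma^{-2}\log(1/\delta))$ samples in expectation from each of two distributions $a,b$ on a finite set. With probability at least $1-\delta$, it accepts if $a=b$ and $\|a\|_2\le B$, and it rejects if $\|a-b\|_2\ge\gamma$.*

**Algorithm 1** (parameter $\tau\in[\varepsilon,1]$).

1. Let $u=\min\{k,\max\{m_1,\lceil k^{2/3}\varepsilon^{-4/3}\rceil\}\}$. Take $u$ values of $Y$, from the observations if $u\le m_1$ and under $do(X=1)$ otherwise. If $y$ occurs $N_y$ times, split $y$ into $1+N_y$ equally likely copies in all later samples.
2. Let $I=\lceil24\tau/\varepsilon\rceil$. Draw $x_1,x_1',\dots,x_I,x_I'$ under $do(Y=1)$.
3. For each $i\le I$, let $t_i=i\varepsilon/12$. Run $\mathcal{CT}(10/\sqrt u,\ t_i/\sqrt k,\ 1/(200i^2))$ on the split versions of $P_{x_i}[Y]$ and $P_{x_i'}[Y]$.
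4. Report the edge if some test rejects.

**Lemma 2.** *Algorithm 1 uses $O(\tau/\varepsilon)$ interventions and $O(M_0)$ interventional samples in expectation. If $X\not\to Y$, it errs with probability at most $0.02$. The same holds if $X\to Y$ and*
$$\mathbb E_{x\sim p}\big[s_x\mathbf 1\{s_x>\tau\}\big]\le\varepsilon/4.\tag{1}$$

*Proof.* **Sample complexity.** There are at most $2I+2$ interventions. Since $t_i\le3$ and $u\le k$, Lemma 1 applies. The tests cost
$$O\Big(\frac{k}{\sqrt u\,\varepsilon^2}\sum_{i\ge1}\frac{\log(2i)}{i^2}\Big)=O(M_0).$$
Step 2 costs $O(1/\varepsilon)$. If Step 1 uses interventional samples, then $u\le\lceil k^{2/3}\varepsilon^{-4/3}\rceil$, and so $u\lesssim k/(\sqrt u\,\varepsilon^2)$.

**Error analysis.** Suppose $X\not\to Y$. Every tested distribution is then the split version of $q$. Its expected squared $\ell_2$ norm is $\sum_yq_y^2\,\mathbb E[1/(1+N_y)]\le1/u$, so its norm is at most $10/\sqrt u$ with probability at least $0.99$. The errors of the tests sum to less than $0.01$.

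Suppose $X\to Y$ and (1) holds. Step 2 then samples from $p$. Let $V=d_{\rm TV}(q_x,q_{x'})$ for independent $x,x'\sim p$. Convexity gives $\mathbb EV\ge\mathbb Es_x\ge\varepsilon$. The triangle inequality gives $(V-2\tau)^+\le(s_x-\tau)^++(s_{x'}-\tau)^+$. By (1), $\mathbb E\min\{V,2\tau\}\ge\varepsilon/2$. Hence
$$\sum_{i=1}^I\Pr(V\ge t_i)=\mathbb E\min\{I,\lfloor V/t_1\rfloor\}\ge\frac{\mathbb E\min\{V,2\tau\}}{t_1}-1\ge5.$$
So with probability at least $1-e^{-5}$, some pair $i$ is at distance at least $t_i$. Splitting preserves total variation distance and leaves at most $2k$ symbols. That pair is therefore at $\ell_2$ distance at least $t_i/\sqrt k$, and its test rejects with probability at least $0.99$. ∎

*Proof of Theorem 1.2.* Take $\tau=1$, for which (1) always holds. No algorithm can use more than $2k$ distinct interventions. ∎

### 2.2 Making both marginals nearly uniform

Let $K=4k$. We apply Goldreich's (2016) reduction to each empirical marginal. This turns the observations into a table whose rows represent values of $X$.

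**Lemma 3.** *Let $0<\xi\le1$. From $O(k\log k/\xi^2)$ observations one can construct a channel $\Phi$ from $[k]$ to $[K]$ and at most $K$ rows $i$, each labelled by a value $x(i)$. Put $\tilde q=\Phi q$ and $\Delta_i=\Phi q_{x(i)}-\tilde q$. With probability at least $0.99$, there are weights $w_i\in[0,2]$ such that:*

1. *$\max_j\tilde q(j)\le2/K$ and $\frac12\|\Delta_i\|_1\ge s_{x(i)}/3$.*
2. *$\sum_{i:x(i)=x}w_i\ge Kp_x/3$ for every $x$.*
3. *For any $\nu>0$, a $\mathrm{Poi}(K^2\nu)$ number of fresh observations yields a table of independent counts $A_{ij}\sim\mathrm{Poi}(\nu+d_{ij})$, $j\in[K]$, where*
$$d_{ij}=\nu\big(w_iK\Delta_i(j)+\zeta_{ij}\big),\qquad|\zeta_{ij}|\le\xi.$$

*Proof.* Let $\hat q$ be the empirical marginal of $Y$. Set $\bar q_y=(\hat q_y+1/k)/2$ and $q_y^\circ=(q_y+1/k)/2$, and define $\bar p,p^\circ$ in the same way. By Bernstein's inequality and a union bound, with probability at least $0.99$ all the ratios $q_y^\circ/\bar q_y$ and $p_x^\circ/\bar p_x$ lie within $\xi/4$ of one.

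Assign to each $y$ its own $\lfloor K\bar q_y\rfloor$ cells of $[K]$. This number is at least $\frac23K\bar q_y$, because $K\bar q_y\ge2$. The channel $\Phi$ first replaces its input by a uniform symbol with probability $1/2$. If the symbol is now $y$, it outputs each cell of $y$ with probability $1/(K\bar q_y)$. With the remaining probability it outputs a uniform unassigned cell. (If no cell is unassigned, the remaining probability is zero.)

The second stage maps $\bar q$ to the uniform distribution and $q^\circ$ to $\tilde q$. Hence $|K\tilde q(j)-1|\le\xi/4$. Summing over assigned cells gives $\|\Phi a-\Phi b\|_1\ge\|a-b\|_1/3$ for all distributions $a,b$. This proves item 1.

Build the same kind of channel for $X$. The rows are its assigned cells, and $x(i)$ is the owner of cell $i$. For $x=x(i)$, put $w_i=p_x/(2\bar p_x)\le p_x^\circ/\bar p_x\le2$. Item 2 follows from the number of cells owned by $x$.

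Pass $X$ and $Y$ independently through their channels. The pair $(i,j)$, with $x=x(i)$, has probability
$$\frac1{K\bar p_x}\Big(\frac{p_x}2\,\Phi q_x(j)+\frac{\tilde q(j)}{2k}\Big)=\frac1{K^2}\Big(w_iK\Delta_i(j)+\frac{p_x^\circ}{\bar p_x}K\tilde q(j)\Big).$$
The last term in the bracket is within $\xi$ of one. This proves item 3. ∎

Put $\lambda=K\nu^2$ and $d_i=(d_{ij})_j$. The entries of $\Delta_i$ sum to zero, and $\|d_i^-\|_2\ge\|d_i^-\|_1/\sqrt K$. Therefore
$$\sum_j(\nu+d_{ij})\le2K\nu,\qquad \frac{\|d_i\|_2}{\sqrt\lambda}\le2\sqrt K\|\Delta_i\|_2+\xi,\qquad\frac{\|d_i^-\|_2}{\sqrt\lambda}\ge\frac{w_is_{x(i)}}3-\xi.\tag{2}$$

### 2.3 Screening one row

Let $C_0=4000$, and let $\rho_0>0$ be a sufficiently small absolute constant. Fix $\tau\in(0,1]$ and $\rho\in[1/K,\rho_0]$, and put $\ell=\log(1/\rho)$. Define $\lambda,\nu,\theta,T$ by
$$\tau^2\ell=C_0\log\big(1+\sqrt{\ell/\lambda}\big),\qquad\nu=\sqrt{\lambda/K},\qquad\theta=\frac1{\lambda\tau^2},\qquad T=\sqrt{\lambda/\rho}.\tag{3}$$
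Given counts $A_1,\dots,A_K$, compute
$$Z_j=(A_j-\nu)^2-A_j,\qquad\Lambda=\prod_{j=1}^K(1+\theta Z_j).$$
The *screening test* flags the row if $\sum_jZ_j\ge T$. Otherwise it flags the row with probability $\min\{1,\rho\Lambda\}$. The proof below shows that $\Lambda>0$.

**Lemma 4.** *Let the $A_j\sim\mathrm{Poi}(a_j)$ be independent, with $a_j=\nu+d_j$ and $\sum_ja_j\le2K\nu$.*

*(a) If $\|d\|_2\le\tau\sqrt\lambda$, the row is flagged with probability at most $67\rho$.*

*(b) In all cases, the row is flagged with probability at least $\frac1{15}\min\{1,\rho(1+g)\}$, where $g=\|d^-\|_2/(\tau\sqrt\lambda)$.*

*Proof.* **Parameters.** Let $\omega=\sqrt{\ell/\lambda}$. Then $\theta=\omega^2/(C_0\log(1+\omega))$, so $\omega/C_0\le\theta\le\omega(1+\omega)$. In particular $1+\theta\le(1+\omega)^2$. Since $\tau\le1$, we also have $1+\omega\le\rho^{-1/16}$. Choose $\rho_0$ so that $C_0\le\sqrt\ell\le\rho^{-1/16}$. Together with $K\rho\ge1$, these facts give
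$$\lambda\theta\log(1+\theta)\le\frac{2\ell}{C_0},\qquad1\le\theta\sqrt\lambda\le\rho^{-1/8},\qquad\theta\nu\le\frac14,\qquad T\ge\rho^{-1/4},\qquad\nu T\le\lambda.\tag{4}$$

**Moments.** The Poisson moment formulas give $\mathbb EZ_j=d_j^2$ and $\operatorname{Var}Z_j=2a_j^2+4a_jd_j^2$. With $D=\|d\|_2^2$,
$$\mathbb E\sum_jZ_j=D,\qquad\operatorname{Var}\sum_jZ_j\le4\big(\lambda+D+\nu D+D^{3/2}\big).\tag{5}$$

We claim that $Z_j\ge-2\nu$. With $v=A_j-\nu$, we have $Z_j+2\nu=v^2-v+\nu$, which is nonnegative if $v\notin(0,1)$. If $v\in(0,1)$, then $A_j\ge1$, so $\nu\ge1-v$ and the expression is at least $(1-v)^2$. By (4), every factor of $\Lambda$ is thus at least $1/2$. Also $Z_j\ge0$ when $A_j=0$, so
$$\mathbb EZ_j^-\le2\nu\min\{1,a_j\}.\tag{6}$$

**Part (a).** Here $D\le\lambda\tau^2=1/\theta\le\min\{\lambda,\sqrt\lambda\}$. Hence $D\le T/2$, and the variance in (5) is at most $16\lambda$. Chebyshev's inequality gives $\Pr(\sum_jZ_j\ge T)\le64\rho$. Moreover $\mathbb E\Lambda=\prod_j(1+\theta d_j^2)\le e^{\theta D}\le e$. The total is at most $67\rho$.

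**Part (b).** If $D\ge2T$, Chebyshev's inequality gives
$$\Pr\Big(\sum_jZ_j<T\Big)\le16\Big(\frac\lambda{T^2}+\frac1T+\frac\nu T+\frac1{\sqrt T}\Big)\le\frac12$$
for small $\rho_0$, and we are done. Assume from now on that $D<2T$.

We first shrink the contribution of cells with large means. If $a_j\le2\nu$, let $\bar Z_j=Z_j$. Then
$$\mathbb E\bar Z_j=d_j^2\le\nu^2,\qquad \operatorname{Var}\bar Z_j\le8\nu^2+8\nu d_j^2.$$
If $a_j>2\nu$, let $\bar Z_j=\beta_jZ_j^+-Z_j^-$, where $\beta_j=\mathbb EZ_j^-/\mathbb EZ_j^+\le1$. Then $\mathbb E\bar Z_j=0$. Using $\mathbb EZ_j^+\ge d_j^2$, $d_j\ge a_j/2$ and (6),
$$\operatorname{Var}\bar Z_j\le(\mathbb EZ_j^-)^2\,\frac{\mathbb EZ_j^2}{d_j^4}+4\nu^2\le4\nu^2\min\{1,a_j^2\}\Big(1+\frac{16}{a_j}+\frac{32}{a_j^2}\Big)+4\nu^2\le200\nu^2.$$
In both cases $-2\nu\le\bar Z_j\le Z_j$. The centered variable $V_j=\bar Z_j-\mathbb E\bar Z_j$ satisfies
$$\mathbb E|V_j|=2\mathbb EV_j^-\le2(\mathbb E\bar Z_j+\mathbb EZ_j^-)\le2\nu^2+4\nu a_j.$$
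Since $\nu D\le2\lambda$ by (4),
$$\sum_j\big(\mathbb E|V_j|+\mathbb EV_j^2\big)\le10\lambda+200\lambda+8\nu D\le226\lambda.\tag{7}$$

Define
$$W_j=\frac{1+\theta\bar Z_j}{1+\theta\,\mathbb E\bar Z_j},\qquad W=\prod_jW_j,\qquad\mu=\prod_j(1+\theta\,\mathbb E\bar Z_j).$$
The $W_j$ are independent and positive, with mean one and $|W_j-1|\le\theta|V_j|$. Also $\Lambda\ge\mu W$ and $\mu\ge1+\theta\|d^-\|_2^2=1+g^2$.

We use two elementary inequalities:
$$(1+v)\log(1+v)-v\le2|v|\log(1+|v|)\quad(v>-1),$$
$$\log(1+\theta v)\le(1+v)\log(1+\theta)\quad(v\ge0).$$
Combined with (7) and (4), they give
$$\mathbb E[W\log W]=\sum_j\mathbb E[W_j\log W_j]\le2\theta\log(1+\theta)\cdot226\lambda\le\frac{904\,\ell}{C_0}\le\frac\ell4.$$

Let $Q$ be the probability measure with density $W$. Since $w\log(1/w)\le1$, we have $\mathbb E_Q(\log W)^+\le\ell/4+1$. By Markov's inequality, $Q(W\le e^2\rho^{-1/2})\ge1/2$. The flagging probability is therefore at least
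$$\mathbb E\min\{1,\rho\mu W\}=\mathbb E_Q\min\{1/W,\rho\mu\}\ge\tfrac12\min\{e^{-2}\sqrt\rho,\ \rho(1+g^2)\}.$$
Finally, $g^2\le2\theta T\le2\rho^{-5/8}$ by (4), so $\sqrt\rho\ge\rho(1+g)$ for small $\rho_0$. Also $1+g^2\ge(1+g)/2$. The last display is thus at least $\rho(1+g)/(2e^2)\ge\rho(1+g)/15$. ∎

### 2.4 Intervening at screened values

Set $\tau=r\varepsilon$ and $\rho=r/k$, and take the remaining parameters from (3). With $c_1=\rho_0$, the hypotheses of Theorem 1.3 put $\tau$ and $\rho$ in the required ranges.

**Algorithm 2.**

1. Run Algorithm 1 with parameter $\tau$.
2. Apply Lemma 3 with $\xi=\tau/2$. Draw 700 independent tables, and screen every row of each.
3. List the rows that were flagged at least once. Keep the first $r'=\lceil Cr\rceil$ of them, or all of them if there are fewer. Here $C$ is a large constant.
4. For each kept row $i$, run $\mathcal{CT}(2/\sqrt K,\ \tau/(4\sqrt K),\ 1/(100r'))$ on $\Phi P_{x(i)}[Y]$ and $\tilde q$. All these tests share one fresh observational sample for $\tilde q$.
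5. Report the edge if Step 1 does, or if some test in Step 4 rejects.

*Proof of Theorem 1.3.* **Number of interventions.** Steps 1 and 4 each use $O(r)$.

**Sample complexity.** Let $m=K^2\nu=K^{3/2}\sqrt\lambda$ be the expected cost of one table, and take $C_1\ge8C_0$. The hypothesis and Bernoulli's inequality give
$$\tau^2\ell\ge C_1\log\Big(1+\frac{k^{3/2}\sqrt\ell}{m_1}\Big)\ge C_0\log\Big(1+\frac{C_1}{C_0}\cdot\frac{k^{3/2}\sqrt\ell}{m_1}\Big).$$
Comparing with (3) yields $m\le8(C_0/C_1)m_1$. By (4),
$$m\tau^2=\frac{K^{3/2}}{\theta\sqrt\lambda}\ge K^{11/8}.$$
Lemma 3 and Step 4 need $O(k\log k/\tau^2)=O(m)$ observations. So Steps 2–4 need $O(m)$ in total, which fits the budget when $C_1$ is large.

Since $m_1\ge m\ge k$, Step 1 uses $O(\sqrt k/\varepsilon^2)$ interventional samples. Step 4 uses $O(\sqrt k\,r\log(2r)/\tau^2)=O(\sqrt k/\varepsilon^2)$.

**Error analysis.** Condition on the success of Lemma 3. If $X\not\to Y$, each test in Step 4 compares $\tilde q$ with itself, and $\|\tilde q\|_2\le2/\sqrt K$. The algorithm then errs with probability at most $0.03$. If $X\to Y$ and (1) holds, Lemma 2 applies.

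Suppose that $X\to Y$ and (1) fails. Call row $i$ *good* if $\sqrt K\|\Delta_i\|_2\ge\tau/4$, and *bad* otherwise. By (2), a bad row satisfies the hypothesis of Lemma 4(a). The expected number of flagged bad rows is therefore at most $700\cdot67\rho K=O(r)$. With probability at least $0.99$, there are fewer than $r'$ of them.

Every row with $s_{x(i)}>\tau$ is good, because $\sqrt K\|\Delta_i\|_2\ge\|\Delta_i\|_1\ge2s_{x(i)}/3$. By (2), its parameter $g$ in Lemma 4(b) satisfies $1+g\ge w_is_{x(i)}/(3\tau)$. Item 2 of Lemma 3 and the failure of (1) give
$$\sum_{i:\,s_{x(i)}>\tau}\rho\,\frac{w_is_{x(i)}}{3\tau}\ge\frac{\rho K}{9\tau}\cdot\frac\varepsilon4=\frac19.$$
So in each table the flagging probabilities of the good rows sum to at least $1/135$. The flags are independent. Hence some good row is flagged with probability at least $1-e^{-700/135}>0.99$.

When both events occur, the kept list contains a good row. Its test rejects with probability at least $0.99$. In every case the total error, including the budget cutoff, is below $1/6$. ∎

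## 3 Few Interventions: Hardness

**Construction.** Let $\kappa=\lfloor k/2\rfloor$. Write $X=(i,\sigma)$ and $Y=(j,\sigma')$, with a *row* $i\in[\kappa]$, a *column* $j\in[\kappa]$, and $\sigma,\sigma'\in\{\pm1\}$. For a distribution $\pi$ on $[\kappa]$ and numbers $\gamma_{ij}\in[-1,1]$, set
$$P\big((i,\sigma),(j,\sigma')\big)=\frac{\pi_j}{4\kappa}(1+\gamma_{ij}\sigma\sigma').\tag{8}$$
Then $X$ is uniform, $q(j,\sigma')=\pi_j/2$, and
$$\rho_{\rm TV}(X,Y)=\frac1{2\kappa}\sum_{i,j}\pi_j|\gamma_{ij}|.$$
We call $\sigma\sigma'$ the *sign* of a sample.

This law is generated by a *causal model* $X\to Y$, and also by a *confounded model* with $U=(X,Y)$. In both, an intervention on $Y$ returns a uniform $X$. An intervention in row $i$ returns a column $j\sim\pi$ and a sign. The sign has mean $\gamma_{ij}$ in the causal model and mean zero in the confounded model. If $k$ is odd, the spare value of $X$ gets the same mechanism as $(1,+1)$, and we identify the two interventions.

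We may draw $\mathrm{Poi}(10m_1)$ observations and give the algorithm the first $m_1$. There are too few with probability at most $0.01$, and in that case the algorithm is not run.

*Proof of Theorem 1.4.* Let
$$\alpha=\frac1{1000r},\qquad\gamma=\frac{4\varepsilon}\alpha=4000r\varepsilon.$$
For small $c_2$, we have $\gamma\le1/2$ and $\alpha\kappa$ is large. Take $\pi$ uniform and $\gamma_{ij}=\gamma b_iz_{ij}$, where the $b_i\sim\mathrm{Bernoulli}(\alpha)$ and the uniform signs $z_{ij}$ are all independent. Call row $i$ *active* if $b_i=1$. With probability at least $0.99$ there are at least $\alpha\kappa/2$ active rows, and then $\rho_{\rm TV}\ge\varepsilon$. An algorithm that solves CSI is therefore correct with probability at least $0.64$ in each of the two models.

**A moment bound.** The numbers $N_{ij}^\pm$ of observations in cell $(i,j)$ with sign $\pm1$ are sufficient statistics. Given the parameters, they are independent $\mathrm{Poi}(\nu(1\pm\gamma_{ij}))$ variables, with $\nu=5m_1/\kappa^2$. The likelihood ratio of "row $i$ is active" against "row $i$ is inactive" is
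$$W_i=\prod_{j}\mathbb E_z\big[(1+\gamma z)^{N_{ij}^+}(1-\gamma z)^{N_{ij}^-}\big].$$
Let $\ell=\log(k/r)$ and $t=\lceil\ell\rceil\le2\ell$. We claim that
$$\mathbb E[W_i^t\mid b_i=0]\le e^t.\tag{9}$$
This is clear if $m_1=0$. Otherwise take independent uniform signs $z_1,\dots,z_t$, and put
$$F=\frac12\Big(\prod_{a}(1+\gamma z_a)+\prod_{a}(1-\gamma z_a)\Big)=\sum_{J\subseteq[t],\ |J|\text{ even}}\gamma^{|J|}\prod_{a\in J}z_a,\qquad H=2\nu(F-1).$$
By the Poisson generating function, the left side of (9) equals $(\mathbb Ee^H)^\kappa$. We have $\mathbb EH=0$. Orthogonality of the monomials gives
$$\operatorname{Var}F\le\cosh(t\gamma^2)-1\le(e^{t\gamma^2}-1)^2.$$

Let $\omega=k^{3/2}\sqrt\ell/m_1$ and $\eta=2\cdot4000^2c_2\le1$. The hypothesis gives $t\gamma^2\le\eta\log(1+\omega)$, so $e^{t\gamma^2}-1\le\eta\omega$. Since $k\le3\kappa$, for small $c_2$ we get
$$\kappa\,\mathbb EH^2\le4\kappa\nu^2\eta^2\omega^2\le2700\,\eta^2\ell\le t.$$
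The variable $H$ is a function of $t$ uniform signs, so $H^2\le2^t\mathbb EH^2\le t2^t/\kappa$ everywhere. This is at most one, because $t\le1+\log k$ and $k\ge1/c_2$ is large. Hence $\mathbb Ee^H\le1+\mathbb EH^2\le1+t/\kappa$, which proves (9).

**Analysis.** A change of measure and (9) give
$$\Pr(W_i>e^2\mid b_i=1)\le e^{-2(t-1)}\,\mathbb E[W_i^t\mid b_i=0]\le e^{2-t}\le e^2r/k.$$
The rows are independent. So the posterior probability that row $i$ is active is $\alpha W_i/(1-\alpha+\alpha W_i)\le2\alpha W_i$.

Run the algorithm on the confounded model, and let $S$ be the set of rows in which it intervenes. Every interventional response in this model is uniform. Thus $S$ is a function of the observations and of independent randomness, and $|S|\le r$. Splitting according to whether $W_i>e^2$,
$$\Pr(S\text{ contains an active row})\le\kappa\alpha\cdot\frac{e^2r}k+2e^2\alpha r\le\frac{3e^2}{1000}<0.03.$$

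The two models differ only under interventions in active rows. We can therefore couple the two runs so that they agree unless $S$ contains an active row. On the causal model, the algorithm then reports confounding with probability at least $0.61$. It must also report $X\to Y$ with probability at least $0.64$, a contradiction. ∎

The same proof applies if each intervention reveals its entire interventional distribution.

## 4 Proof of Theorem 1.1

The function $G(\ell)$ is nonincreasing, and $\ell G(\ell)$ is nondecreasing. Since $L\ge1$,
$$\frac1{2L}\min\Big\{1,\frac{k^{3/2}}{m_1}\Big\}\le\frac{G(1)}L\le G(L)\le\frac{k^{3/2}}{m_1}.$$
It follows that $R_0/\sqrt{2L}\le R\le R_0$.

**Upper bound.** If $m_1\ge C_3k^{3/2}/\varepsilon^2$, use Theorem 1.5. Otherwise $M=\Theta(M_0)$. Put $r=\sqrt{2C_1}\,R$. Choose a constant $c_3<1$ so small that $R\le c_3\min\{k,1/\varepsilon\}$ implies
$$r\le\min\{c_1k,1/\varepsilon\}\qquad\text{and}\qquad\log(k/r)\ge\tfrac12\log(ek/R)\ge L/2.$$
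If $R>c_3\min\{k,1/\varepsilon\}$, use Theorem 1.2. In the remaining case $R^2\varepsilon^2\ge G(L)$, so
$$r^2\varepsilon^2\ge2C_1G(L)\ge C_1G(L/2)\ge C_1G(\log(k/r)),$$
and Theorem 1.3 applies.

**Lower bound.** Theorem 1.6 gives $m_2=\Omega(M)$. At least one intervention is always needed. So it suffices to rule out $r=c_4R$ interventions when $c_4R\ge1$, for a small constant $c_4\le c_2$. In that case $R>1$, and hence $R^2\varepsilon^2\le G(L)$. Also
$$\log(k/r)\le L+\tfrac12\log(2L)+\log(1/c_4)\le\big(2+\log(1/c_4)\big)L.$$
Therefore $r^2\varepsilon^2\le c_4^2(2+\log(1/c_4))\,G(\log(k/r))$. For small $c_4$, Theorem 1.4 applies. ∎

## 5 Discussion

For each $m_1$, the feasible pairs $(m_2,r)$ form a quadrant, up to constant factors. The two coordinates respond to observational data in different ranges. When $k\le m_1\le k^{3/2}/\varepsilon^2$, the optimal $m_2$ stays at order $\sqrt k/\varepsilon^2$. Over the same range, the optimal number of interventions drops from order $\min\{k,1/\varepsilon\}$ to a constant.

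Our constants are large, and we have not tried to optimize them. The optimal dependence on a small error probability remains open. So does the corresponding tradeoff on graphs with more variables, where one must choose both the variables and their values.

## A Sufficient Observational Samples

We prove Theorem 1.5 by giving an edge test with one intervention. Let $m=m_1/C'$ for a large constant $C'$, and put
$$\nu=m/K^2,\qquad\lambda=K\nu^2,\qquad b=1+\nu,\qquad\Gamma=\varepsilon^2\sqrt\lambda.$$
Choosing $C_3$ after $C'$ makes $\Gamma$ as large a constant as we wish. In particular $b\le2\sqrt\lambda$. Apply Lemma 3 with $\xi=10^{-4}\varepsilon$, at a cost of $O(m)$ observations, and condition on its success.

**A bounded score.** Define
$$\phi(A)=b\big(1-e^{\nu/b}(1-1/b)^A\big).$$
For $A\sim\mathrm{Poi}(a)$ with $a=\nu+d$, the generating function gives
$$f:=\mathbb E\phi(A)=b(1-e^{-d/b}),\qquad v:=\operatorname{Var}\phi(A)=b^2e^{-2d/b}(e^{a/b^2}-1)\le ae^{1-d/b}.$$
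Thus $f$ has the sign of $d$. For $d\le0$ we have $|d|\le|f|\le2|d|$. For $d\ge0$ we have $\frac12\min\{d,b\}\le f\le\min\{d,b\}$.

If $d\le\nu$, then $v\lesssim\nu$ and $|d|\le2|f|$. If $d>\nu$, then $v\le2de^{1-d/b}$, which gives $v\lesssim f$ and $dv\lesssim bf$. Together these cases yield
$$f^2\le2fd,\qquad v\lesssim\nu+f\mathbf 1\{d>\nu\}\lesssim b,\qquad d^2v\lesssim bfd,\tag{10}$$
$$(\nu+|d|)\big(f^2+f\mathbf 1\{d>\nu\}\big)\lesssim bfd.\tag{11}$$

**Algorithm 3.**

1. Draw three independent tables $A,A',A''$. For each row, let $T_i=\sum_j\phi(A_{ij})\phi(A_{ij}')$.
2. Choose a row $i$ with probability proportional to $T_i^+$, or arbitrarily if all these weights vanish.
3. Let $n=\lceil C(\varepsilon^{-2}+\nu^{-1}\varepsilon^{-4})\rceil$ for a large constant $C$. Draw $J_1,\dots,J_n\sim\Phi P_{x(i)}[Y]$. From fresh observations, draw $J_1',\dots,J_n'\sim\tilde q$.
4. Report the edge if
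$$S:=\frac1n\sum_{t=1}^n\big(\phi(A''_{iJ_t})-\phi(A''_{iJ_t'})\big)\ge\frac{T_i}{24K\nu}.$$

**Sample complexity.** We have $n=O(M)$ and $n=O(m)$. The algorithm uses $O(m)$ observations, which fits the budget when $C'$ is large.

**The chosen row.** Let $D_i=\mathbb ET_i=\sum_jf_{ij}^2\ge\|d_i^-\|_2^2$, and let $\bar D=\sum_iD_i$. By (2) and Lemma 3,
$$\sum_i\|d_i^-\|_2\ge K\sqrt\lambda\,(\varepsilon/9-\xi).$$
Cauchy–Schwarz then gives $\bar D\ge K\lambda\varepsilon^2/100$. By (10),
$$\operatorname{Var}T_i=\sum_j(v_{ij}^2+2v_{ij}f_{ij}^2)\lesssim\lambda+\sqrt\lambda\,D_i.$$
Since $K\sqrt\lambda\le100\bar D/\Gamma$,
$$\mathbb E\sum_i|T_i-D_i|\lesssim\big(K^2\lambda+K\sqrt\lambda\,\bar D\big)^{1/2}\lesssim\bar D/\sqrt\Gamma.$$
So $\sum_i|T_i-D_i|\le\bar D/1000$ with probability at least $0.99$.

On this event the total weight is at least $0.999\bar D$. Rows with $|T_i-D_i|>D_i/2$ have weight at most $3\bar D/1000$. The other rows with $D_i<\bar D/(1000K)$ have weight at most $1.5\bar D/1000$. Hence, with conditional probability at least $0.99$, the chosen row satisfies
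$$D_i\ge10^{-5}\lambda\varepsilon^2\ge16\lambda\xi^2,\qquad|T_i-D_i|\le D_i/2.\tag{12}$$
Condition on $A$, $A'$ and such a row, and drop the index $i$. Put $\mu_0=D/(K\nu)\gtrsim\nu\varepsilon^2$. The threshold in Step 4 lies in $[\mu_0/48,\mu_0/16]$. The choice of $n$ ensures that
$$(\nu+b\mu)/n\lesssim\mu^2/C\qquad\text{for all }\mu\ge\mu_0/8.\tag{13}$$

**Error analysis.** If $X\not\to Y$, then $\mathbb ES=0$. Since $\tilde q(j)\le2/K$ and $\sum_jv_j\le e^2\sum_ja_j\lesssim K\nu$,
$$\operatorname{Var}S\le\frac2n\sum_j\tilde q(j)(v_j+f_j^2)\lesssim\frac{\nu+\nu\mu_0}n.$$
By (13) and Chebyshev's inequality, the test errs with probability at most $0.01$.

Now suppose $X\to Y$. We have $w>0$, since $w=0$ would give $D\le4\lambda\xi^2$, contrary to (12). Thus $\Delta(j)=(d_j-\nu\zeta_j)/(wK\nu)$. Let $H=\sum_jf_jd_j\ge D/2$. By (12),
$$\Big|\nu\sum_jf_j\zeta_j\Big|\le\xi\sqrt{\lambda D}\le D/4\le H/2.$$
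Therefore
$$\mu:=\mathbb ES=\sum_jf_j\Delta(j)\ge\frac H{2wK\nu}\ge\frac{\mu_0}8,$$
and the threshold is at most $\mu/2$. Conditioning on $A''$ gives
$$\operatorname{Var}S\le\sum_j\Delta(j)^2v_j+\frac1n\sum_j\big(2\tilde q(j)+\Delta(j)\big)(v_j+f_j^2).$$
By (10) and (12), the first sum is at most a constant times
$$\frac{bH+b\lambda\xi^2}{(wK\nu)^2}\lesssim\frac bH\,\mu^2\lesssim\frac{\mu^2}\Gamma.$$
In the second sum, the coefficients $2\tilde q(j)+\Delta(j)$ are nonnegative and add up to two. Each is $O((\nu+|d_j|)/(wK\nu))$. By (10) and (11), that sum is
$$O\Big(\nu+\frac{bH}{wK\nu}\Big)=O(\nu+b\mu).$$
By (13), $\operatorname{Var}S\lesssim\mu^2(1/\Gamma+1/C)$. The test again errs with probability at most $0.01$. The total error is below $1/6$. ∎

## B Proof of Theorem 1.6

We use the family (8) with random parameters and $|\gamma_{ij}|\le1/2$. An algorithm can simulate interventions on $Y$ by itself, so we assume that it draws exactly $m_2$ samples, all under interventions on $X$.

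Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of the transcript in the confounded and causal models, averaged over the parameters. In both constructions below, the algorithm is correct with probability at least $0.64$ under each law. Pinsker's inequality then gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\gtrsim1$.

We will order the transcript so that only the interventional signs contribute to the chain rule. Under $\mathbb P_0$, each such sign is fair given the preceding transcript. Let $\beta_t$ be the conditional mean of the $t$-th one under $\mathbb P_1$. Then
$$1\lesssim\sum_{t=1}^{m_2}\mathbb E_0\big[-\tfrac12\log(1-\beta_t^2)\big]\le\sum_{t=1}^{m_2}\mathbb E_0\beta_t^2.\tag{14}$$
Terms are taken to be zero when the algorithm is not run.

Let $O_{ij}$ be the sum of the observational signs in cell $(i,j)$. Let $S_t$ be the sum of all earlier signs, of both types, in the cell hit by the $t$-th interventional sample. Under $\mathbb P_0$, the matrix of interventional sign sums has expected squared Frobenius norm at most $m_2$ at every step. Given the parameters, the new column is independent of the earlier samples and of the chosen row. So if $\max_j\pi_j\le\pi^*$ always holds, then
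$$\mathbb E_0S_t^2\le2\pi^*\Big(m_2+\mathbb E\max_i\|O_i\|_2^2\Big).\tag{15}$$

**Uniform columns.** Take $\pi$ uniform and $\gamma_{ij}=\gamma z_{ij}$, with $\gamma=2\varepsilon$ and independent uniform signs $z_{ij}$. The transcript starts with $\mathrm{Poi}(10m_1)$ observations. These have the same law in both models, and each later column is uniform in both. Bayes' rule gives
$$\beta_t=\gamma\tanh(S_t\operatorname{artanh}\gamma),\qquad|\beta_t|\le\min\{\gamma,\,2\gamma^2|S_t|\}.$$
The first bound and (14) give $m_2\gtrsim\varepsilon^{-2}$. This settles the case $m_1\ge k^2/\varepsilon^2$.

For smaller $m_1$, let $\nu=10m_1/\kappa^2$ and $n=\kappa\nu$, so that $\nu\gamma^2\lesssim1$. Given $z_{ij}$, the variable $O_{ij}$ is a difference of independent Poisson variables. Its mean is $\pm\nu\gamma$, and all its cumulants are at most $\nu$ in absolute value. Hence $\mathbb EO_{ij}^{2a}\lesssim\nu+\nu^a$ for $a=1,\dots,4$.

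The cells are independent. So $\|O_i\|_2^2$ has mean $O(n)$, and its fourth central moment satisfies
$$\mu_4\lesssim\kappa^2(\nu+\nu^2)^2+\kappa(\nu+\nu^4)\lesssim n+n^2+n^4/\kappa^2.$$
It follows that
$$\mathbb E\max_i\|O_i\|_2^2\lesssim n+(\kappa\mu_4)^{1/4}\lesssim m_1/k+\sqrt k.$$
Now (14) and (15) give $m_2(m_2+m_1/k+\sqrt k)\gtrsim k/\varepsilon^4$. Therefore
$$m_2\gtrsim\min\Big\{\frac{\sqrt k}{\varepsilon^2},\ \frac{k^2}{m_1\varepsilon^4}\Big\}.\tag{16}$$
This proves the theorem for $m_1>k^{3/2}/\varepsilon^2$.

For $m_1\le k^{3/2}/\varepsilon^2$, (16) gives $m_2\gtrsim\sqrt k/\varepsilon^2$. The other term of $M_0$ will follow from
$$m_2^2(m_1+m_2)\gtrsim k^2/\varepsilon^4.\tag{17}$$
If $m_1+m_2>\kappa/2000$, then (16) already implies (17).

**Heavy columns.** Suppose $m_1+m_2\le\kappa/2000$. Let $u=10(m_1+m_2)$ and $\alpha=u/\kappa\le1/200$. Independently make each column *heavy* with probability $\alpha$ and *light* otherwise. A heavy column has weight $\omega_j=1/u$, and a light column has weight $\omega_j=1/\kappa$. Let $\bar\omega=\sum_j\omega_j\ge1$ and $\pi_j=\omega_j/\bar\omega\le1/u$.

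Put $\gamma_{ij}=0$ on heavy columns and $\gamma_{ij}=\gamma z_{ij}$ on light columns, with $\gamma=404\varepsilon$. With probability at least $0.99$ there are at most $100u\le\kappa/2$ heavy columns. The light columns then have mass at least $1/202$, so $\rho_{\rm TV}\ge\varepsilon$.

Start the transcript with a list of $\mathrm{Poi}(u\bar\omega)$ independent columns drawn from $\pi$. Its first $m_1$ entries serve as the observational columns, and the next $m_2$ as the interventional columns. The algorithm sees an entry only when it is used. The list is too short with probability at most $0.01$, and then the transcript ends. The list and the observations have the same law in both models, so (14) applies.

If column $j$ occurs $N_j$ times in the list, the likelihood of the list is proportional to $\prod_je^{-u\omega_j}(u\omega_j)^{N_j}$. The likelihood of the signs also factors over columns. The algorithm's choices contribute no factor that depends on the parameters. So under $\mathbb P_1$, at any step, the posterior odds that column $j$ is light are at most
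$$\frac1\alpha\cdot e\,\alpha^{N_j}\cdot2^{N_j}.$$
The three factors bound the prior odds, the likelihood ratio of the list, and the likelihood ratio of the signs.

Given that the current column is light, the current sign has conditional mean $\gamma\tanh(S_t\operatorname{artanh}\gamma)$. This vanishes unless the column has occurred earlier. In that case $N_j\ge2$, and the odds are at most $4e\alpha$. Hence $|\beta_t|\le8e\alpha\gamma^2|S_t|$.

The number $n_i$ of observations in row $i$ is binomial with mean at most one. Thus
$$\mathbb E\max_i\|O_i\|_2^2\le\mathbb E\max_in_i^2\le(\kappa\,\mathbb En_1^4)^{1/2}\lesssim\sqrt k\lesssim m_2,$$
where the last step uses (16). By (14) and (15), $1\lesssim\alpha^2\gamma^4m_2^2/u$. This is (17). ∎

## C Proof of Lemma 1

Let $n=CB/\gamma^2$ for a large constant $C$, so that $nB\ge C$. Draw $\mathrm{Poi}(n)$ samples from each distribution, with counts $N_j$ and $N_j'$. Define
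$$Z=\sum_j\big[(N_j-N_j')^2-N_j-N_j'\big],\qquad W=\sum_j(N_j+N_j')(N_j+N_j'-1).$$
With $\sigma=\|a+b\|_2$ and $\Delta=\|a-b\|_2$, the Poisson moment formulas give
$$\mathbb EZ=n^2\Delta^2,\qquad\operatorname{Var}Z\le2n^2\sigma^2+4n^3\sigma\Delta^2,$$
$$\mathbb EW=n^2\sigma^2,\qquad\operatorname{Var}W\le2n^2\sigma^2+4n^3\sigma^3.$$
Reject if $Z\ge n^2\gamma^2/2$ or $W\ge8n^2B^2$. By Chebyshev's inequality, each of the following holds with probability $1-O(1/C)$:

- If $a=b$ and $\|a\|_2\le B$, neither threshold is reached.
- If $\sigma\ge4B$, then $W$ reaches its threshold.
- If $\sigma<4B$ and $\Delta\ge\gamma$, then $Z$ reaches its threshold.

A majority vote over $O(\log(1/\delta))$ independent repetitions reduces the error to $\delta$. ∎
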